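# ON FINITE AND INFINITE SUPPORTS OF MIXED EQUILIBRIA IN CONVEX-QUADRATIC EQUILIBRIUM PROBLEMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study mixed Nash equilibria of EPCCs in which $n$ leaders with strictly convex quadratic objectives share $m$ linear complementarity constraints with a positive definite matrix. For scalar decisions and all $n,m\ge2$ we construct an open set of data on which equilibria exist and none has finite support. If $m\ge3$ and $\varepsilon$ is small, then on this set any profile that uses only $\varepsilon$-optimal actions needs at least $\varepsilon^{-1/40}$ of them. For two leaders the threshold is sharp: with one constraint, almost all problems have only finitely supported equilibria. We also give a problem with one constraint and four leaders whose unique equilibrium has infinite support. Finally, for $m=11$ and unrestricted $n$, the existence of a finitely supported equilibrium is undecidable.

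*Keywords:* equilibrium problems with complementarity constraints, mixed equilibrium, genericity, homotopy, undecidability

*Classification:* 90C33, 90C31, 91A65

## 1. INTRODUCTION

An equilibrium problem with complementarity constraints (EPCC) describes several leaders who anticipate the reaction of a common lower level, for instance producers who anticipate the clearing of a market. The reaction makes the leaders' problems nonconvex, and pure equilibria need not exist [11]. One can respond by weakening optimality to stationarity, or by keeping optimality and letting the leaders randomize. This paper asks whether the second choice leads to a finite computational problem.

Leader $i=1,\dots,n$ chooses $x^i\in\mathbb R^l$, and $x=(x^1,\dots,x^n)$. The program of leader $i$ is

$$
\begin{aligned}
&\underset{x^i,\,y}{\text{minimize}}\quad q_i(x,y)=\frac12\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}Q^i\begin{pmatrix}x\\y\end{pmatrix}+(c^i)^\top\begin{pmatrix}x\\y\end{pmatrix}\\
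&\text{subject to}\quad 0\le Ax+By+a\ \perp\ y\ge0,
\end{aligned}\tag{1}
$$

with $y\in\mathbb R^m$ and $Q^i$ symmetric. We call the data $\mathcal D=((Q^i,c^i)_i,A,B,a)$ *admissible* if $B+B^\top$ is positive definite and so is the principal submatrix of each $Q^i$ belonging to $(x^i,y)$. Admissible data form an open set, and we consider no others.

For $m=1$ this is the class of Červinka [4], who adapted a homotopy of Ralph and Stein [12] to it. Under generic assumptions his method traces finitely many polyhedra of C-stationary points. It reached a local equilibrium in about half of his random instances.

For mixed equilibria, the closest positive result is due to Carvalho, Dragotto, Feijoo, Lodi and Sankaranarayanan [3]. When the leaders have linear objectives and separate followers, their finite algorithm computes a finitely supported equilibrium or certifies that there is none. Compact games with separable payoffs, polynomial games in particular, always have such an equilibrium [13]. One might hope for the same in (1), at least for generic data: against finitely supported strategies, a leader's cost is strictly convex on each of finitely many polyhedra, so there are only finitely many best responses.

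We prove the following.

1. For $l=1$ and all $n,m\ge2$ there is an open set of data on which equilibria exist and all have infinite support. No genericity assumption can exclude this. For $m\ge3$ the support contains a Cantor set, and profiles of $\varepsilon$-optimal actions have size exponential in the number of digits of accuracy (Theorem 3.1).
2. For $n=2$, $m=1$ and any $l$, almost all problems have only finitely supported equilibria (Theorem 4.1).
3. Within the class of [4], a homotopy path of mixed equilibria can have infinitely many turning points. One problem with four leaders has a unique equilibrium, and its support is infinite (Section 5).
4. For $l=1$, $m=11$ and unrestricted $n$, no algorithm decides whether a finitely supported equilibrium exists (Theorem 6.1). Thus the algorithm of [3] has no counterpart for (1).

Infinite supports are known in other games. Gross [9] gave a rational payoff whose only solution is the Cantor distribution, and countably infinite supports occur in contests [7, 10]. In Theorem 3.1 the costs are continuous with a few strictly convex quadratic pieces, and the conclusion survives every small perturbation of every coefficient. Equilibria with alternating mass points, as in Section 5, appear in [2, 5]. The use of auxiliary players to impose polynomial equations, as in Section 6, follows the idea of [6].

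Section 2 collects definitions and a stability lemma. Section 3 contains the main theorem, and Section 4 treats two leaders with one constraint. Section 5 solves a one-parametric problem, which is the building block of the undecidability proof in Section 6.

We write $t^+=\max\{t,0\}$, componentwise for vectors, and $\delta_t$ for the unit mass at $t$. Second derivatives of functions of one variable are understood as measures.

## 2. MIXED EQUILIBRIA

The complementarity problem in (1) has a unique solution $y(x)$. It is piecewise affine in $x$, depends continuously on $(\mathcal D,x)$, and grows at most linearly in $x$, locally uniformly in $\mathcal D$. Put $f_i(x)=q_i(x,y(x))$.

**Definition 2.1.** A *profile* is a tuple $X=(X^1,\dots,X^n)$ of independent random vectors with finite second moments. The points of the support of $X^i$ are the *actions* of leader $i$. Put $J_i(\xi)=\mathbb E f_i(\xi,X^{-i})$. We call the profile

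- i) an *$\varepsilon$-equilibrium* if $J_i(\xi)\le\min J_i+\varepsilon$ for every $i$ and every action $\xi$ of leader $i$;
- ii) an *equilibrium* if this holds with $\varepsilon=0$;
- iii) *finite* if every leader has finitely many actions.

Profiles with the same laws are identified, and a leader with one action is called *pure*. In the game *restricted* to a product of boxes, both the actions and the minimum in i) are confined to the boxes.

Our examples have $B=I$. We then write $s=-(Ax+a)$, so that $y=s^+$ and $|s_k|=2y_k-s_k$. The next lemma lets us specify an example by its costs $f_i$.

**Lemma 2.2.** Let $B=I$. Suppose that each $q_i$ is quadratic, is strictly convex in $x^i$, and contains no product of a component of $y$ with a component of $x^i$ or $y$. Then the same functions $f_i$ arise, up to additive constants, from admissible data.

*Proof.* Add $\eta\,y^\top(Ax+y+a)$ to $q_i$. This term vanishes at feasible points. Let $H_i$ be the Hessian of $q_i$ in $x^i$, and let $A_i$ be the corresponding columns of $A$. In the new Hessian in $(x^i,y)$, the Schur complement of $H_i$ is $2\eta I-\eta^2A_iH_i^{-1}A_i^\top$. It is positive definite for small $\eta>0$. □

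Locally uniformly in admissible data,
$$
f_i(\xi,x^{-i})\ge C^{-1}|\xi|^2-C(1+|x^{-i}|^2),\qquad f_i(0,x^{-i})\le C(1+|x^{-i}|^2).
$$
Hence, with another constant $C$,

$$
J_i(\xi)\le\min J_i+1\quad\Longrightarrow\quad|\xi|^2\le C(1+\mathbb E|X|^2).\tag{2}
$$

In particular, equilibria have compact supports. To control perturbations we use two assumptions.

(S1) The homogeneous problem, obtained by setting $a=0$ and all $c^i=0$, has only the equilibrium $X=0$. Its costs are $\lim_{r\to\infty}r^{-2}f_i(rx)$.

(S2) There is a product $K=\prod K_i$ of compact boxes such that, at each equilibrium of the game restricted to $K$, all minimizers of $J_i$ over $\mathbb R^l$ lie in the interior of $K_i$.

**Lemma 2.3.** Let $\mathcal D$ satisfy (S1) and (S2). Then there are $R$ and a neighborhood of $\mathcal D$ in which every problem has an equilibrium and every $1$-equilibrium satisfies $|X|\le R$. If $\mathcal D_k\to\mathcal D$, any sequence of equilibria of $\mathcal D_k$ has a subsequence converging in law to an equilibrium of $\mathcal D$.

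*Proof.* Suppose that the data converge and that uniformly bounded profiles converge in law. Then the functions $J_i$ converge locally uniformly, and every action of the limit is a limit of actions. So such a limit of $\varepsilon_k$-equilibria, $\varepsilon_k\to0$, is an equilibrium. The same holds in restricted games.

Let $X_k$ be $1$-equilibria of $\mathcal D_k\to\mathcal D$, and suppose that $r_k^2=\mathbb E|X_k|^2\to\infty$. By (2), the profiles $X_k/r_k$ are uniformly bounded. They are $r_k^{-2}$-equilibria of the problems in which $a$ and $c^i$ are divided by $r_k$. A subsequence therefore converges to an equilibrium of the homogeneous problem with second moment $1$, contrary to (S1). Together with (2), this gives $R$ and the last assertion.

By Glicksberg's theorem [8], every continuous game with compact metric action sets has a mixed equilibrium. Take such equilibria for $\mathcal D_k$ restricted to $K$, and pass to a convergent subsequence. The unrestricted minimizers of their expected costs are bounded by (2) and accumulate only at minimizers of the limiting $J_i$. By (S2) they eventually lie in $K_i$, so the restricted equilibria are eventually equilibria. Since $\mathcal D_k\to\mathcal D$ was arbitrary, existence holds in a neighborhood. □

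## 3. PROBLEMS WITH SEVERAL COMPLEMENTARITY CONSTRAINTS

**Theorem 3.1.** Let $l=1$, $n\ge2$ and $m\ge2$. There are a nonempty open set $\mathcal U$ of admissible data and constants $\gamma,\varepsilon_0>0$ such that every problem in $\mathcal U$ has the following properties.

- i) It has an equilibrium.
- ii) In every equilibrium, leader 1 has infinitely many actions. If $m\ge3$, they include a Cantor set.
- iii) In every $\varepsilon$-equilibrium with $0<\varepsilon<\varepsilon_0$, leader 1 has at least $\gamma\log(1/\varepsilon)$ actions. If $m\ge3$, there are at least $\varepsilon^{-1/40}$.

The construction starts from the following problem.

**Example 1.** Two leaders choose $x,z\in\mathbb R$. Let $r\in\{1,2\}$, $\rho=10^{-6}$, and
$$
s_0=z-x,\qquad s_1=z+\frac x{10}-\frac14,\qquad s_2=z+\frac x{10}+\frac14 .
$$
We use the $r+1$ constraints given by $s_0,\dots,s_r$ and the costs
$$
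f_1=\frac{x^2}2-\Phi,\qquad f_2=\frac{\rho z^2}2+\Phi,\qquad \Phi=|s_0|-\frac14\sum_{k=1}^r|s_k| .
$$
Lemma 2.2 provides admissible data.

The idea of the proof is this. Leader 2 must have an action between any two actions of leader 1, which forces $J_2$ to be almost constant. Each action of leader 1 gives $J_2$ a convex kink at that action and concave kinks at contracted images of it. The concave kinks must be compensated by further actions of leader 1, and this repeats on every scale.

### 3.1. Perturbed data

Fix $R\ge2$ and consider data close to those of Example 1. Let $\sigma$ be $y$ minus its complementary slack, so that $y=\sigma^+$ and $B\sigma^+-(-\sigma)^+=s$. On each region of constant signs of $\sigma$, the functions $\sigma_k$ are affine and the $f_i$ are quadratic. Their coefficients depend continuously on the data.

Consequently, over $|x|\le R$ the sets $\{\sigma_0=0\}$ and $\{\sigma_k=0\}$ are graphs of piecewise affine functions $z=L(x)$ and $z=T_k(x)$, close to the original lines in values and slopes. A graph can bend only where it meets another one. The graphs of $T_1$ and $T_2$ do not meet there, and each meets that of $L$ once. We may assume that $|L(x)-x|\le0.01$ and that the slopes of $L$ lie in $[0.99,1.01]$.

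In Example 1, the derivative $\partial_xf_1$ jumps by $-2$ across $L$ and by $1/20$ across $T_k$. The derivative $\partial_zf_2$ jumps by $2$ and by $-1/2$. Hence, in a small neighborhood of the example, we have on $(-R,R)^2$

$$
\partial_x^2f_1(\cdot,z)\ge\tfrac12\,dx-3\,\delta_{L^{-1}(z)},\tag{3}
$$

$$
\partial_z^2f_2(x,\cdot)\le2\rho\,dz+2.1\,\delta_{L(x)}-0.45\sum_{k=1}^r\delta_{T_k(x)}.\tag{4}
$$

On lines through a crossing point these inequalities follow by continuity. Off the graphs we may also assume

$$
|\partial_xf_1-x+\operatorname{sign}(L(x)-z)|\le0.06,\qquad
|\partial_zf_2-\rho z-\operatorname{sign}(z-L(x))|\le0.51 .\tag{5}
$$

Put $I=[-\frac32,\frac32]$ and $\tau_k=T_k\circ L^{-1}$ on $I$. We may assume that the slopes of $\tau_k$ lie in $[-0.105,-0.095]$ and that the sets $\tau_k(I)$ are disjoint subintervals of $(-\frac12,\frac12)$. Let $e_k$ be the fixed point of $\tau_k$. The crossing points of the graphs correspond to these fixed points, so every $\tau_k$ can bend only at $e_1,\dots,e_r$.

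For a word $\omega=k_1\dots k_N$ over $\{1,\dots,r\}$, possibly empty, put
$$
\tau_\omega=\tau_{k_1}\circ\dots\circ\tau_{k_N},\qquad I_\omega=\tau_\omega(I),\qquad V_\omega^\pm=\tau_\omega\bigl(\pm[\tfrac12,\tfrac32]\bigr).
$$

**Lemma 3.2.** The intervals $V_\omega^\pm$ are pairwise disjoint, and $\tau_\omega$ is affine on $[\frac12,\frac32]$ and on $[-\frac32,-\frac12]$. If $\omega$ has length $N\ge1$ and $\hat\omega$ is $\omega$ without its last letter, then
$$
11^{-N}\le|V_\omega^\pm|\le9^{-N},\qquad |I_{\hat\omega}|\le66\,|V_\omega^\pm| .
$$

*Proof.* The intervals $I_\omega$ of a given word length are disjoint, and each $I_{\omega k}$ lies strictly between $V_\omega^-$ and $V_\omega^+$. This gives disjointness. Moreover, $e_k$ lies in $I_{k\dots k}$ for every word length. Hence it lies in no $V_\omega^\pm$, and in no $I_\omega$ whose word has two different letters. The affinity statement follows by induction, and the bounds on $|V_\omega^\pm|$ follow from the slopes.

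We claim that the slopes of any $\tau_\omega$ on $I$ differ by a factor of at most $2$. On $I_k$, the map $\tau_k$ can bend only at $e_k$ and exchanges the two sides of $e_k$. Thus $\tau_k\circ\tau_k$ is affine on $I_k$. The final run of equal letters in $\omega$ therefore contributes at most two non-affine factors, and the preceding letter contributes one. All remaining maps act on intervals without fixed points and are affine there. As $(0.105/0.095)^3<2$, the claim holds.

If $\mu$ is the least absolute slope of $\tau_{\hat\omega}$, then $|I_{\hat\omega}|\le6\mu$ and $|V_\omega^\pm|\ge\mu/11$. □

### 3.2. Approximate equilibria

In this subsection the data are as in 3.1, and $(X,Z)$ is an $\varepsilon$-equilibrium of the game restricted to $[-R,R]^2$, with $0<\varepsilon\le10^{-9}$. We put
$$
h=\varepsilon^{1/3},\qquad S=\operatorname{supp}L(X),\qquad G=J_2-\min_{[-R,R]}J_2 .
$$

**Lemma 3.3.** We have $S\subset[-1.1,1.1]$, $\min S<-0.9$ and $\max S>0.9$.

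*Proof.* By (5), $J_1'\ge0.02$ almost everywhere on $[1.08,R]$, and symmetrically on the left. Hence $|X|\le1.09$, which gives the inclusion.

Let $\beta=\max S$. By (5), $J_2'\ge0.4$ on $(\beta,R]$, so $Z\le\beta+3\varepsilon$. Suppose that $\beta\le0.9$, and put $\bar x=L^{-1}(\beta)\le0.91$. Then (5) gives $J_1'\le2$ on $[\bar x,\bar x+4\varepsilon]$ and $J_1'\le-0.01$ on $[\bar x+4\varepsilon,0.93]$. Thus $J_1(0.93)<J_1(\bar x)-\varepsilon$, although $\bar x$ is an action. The bound on $\min S$ is symmetric. □

**Lemma 3.4.** If $\alpha,\beta\in S$ and $\beta-\alpha\ge3h$, then
$$
0\le G\le2\rho(\beta-\alpha)^2+7h\quad\text{on }[\alpha,\beta].
$$

*Proof.* First let $\alpha',\beta'\in S$ with $d=\beta'-\alpha'\ge h$. Put $x_0=L^{-1}(\alpha')$ and $x_1=L^{-1}(\beta')$, and let $\psi$ be the distance to the complement of $[x_0,x_1]$. By (3),
$$
2\varepsilon\ge J_1(x_0)+J_1(x_1)-2J_1\Bigl(\frac{x_0+x_1}2\Bigr)=\int\psi\,J_1''\ge\frac{(x_1-x_0)^2}8-3\,\mathbb E\psi(L^{-1}(Z)).
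$$
Since $\varepsilon\le hd^2$, leader 2 has an action $z_0\in(\alpha',\beta')$ at distance at least $\theta=d^2/30$ from both ends.

Suppose in addition that $(\alpha',\beta')$ misses $S$. By (4), the function $G(z)-\rho(z-z_0)^2$ is concave on $[\alpha',\beta']$. So for some $g$,
$$
0\le G(z)\le\varepsilon+g(z-z_0)+\rho(z-z_0)^2\quad\text{on }[\alpha',\beta'].
$$
Taking $z=z_0\pm\theta$ gives $|g|\le\varepsilon/\theta+\rho\theta$. Therefore

$$
G\le2\rho d^2+31h^2\quad\text{on }[\alpha',\beta'].\tag{6}
$$

Now let $t\in[\alpha,\beta]$, and choose a subinterval of length $3h$ containing $t$. If both of its closed outer thirds meet $S$, the first paragraph gives a point in it with $G\le\varepsilon$. Otherwise one of these thirds lies in a gap of $S$ contained in $[\alpha,\beta]$, and (6) applies there. By (5), $G$ is $2$-Lipschitz on $[-1.1,1.1]$. In both cases $G(t)\le2\rho(\beta-\alpha)^2+31h^2+6h$, and $31h^2\le h$. □

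**Lemma 3.5.** If $\omega$ has length $N$ and $99^Nh\le10^{-3}$, then $S$ meets both $V_\omega^+$ and $V_\omega^-$.

*Proof.* Let $\varphi_\omega^\pm$ be the symmetric tent function of height $\frac12$ with support $V_\omega^\pm$, and put $P_\omega^\pm=\mathbb E\varphi_\omega^\pm(L(X))$. By Lemma 3.2, $\varphi_{k\omega}^\pm\circ\tau_k=\varphi_\omega^\pm$. We prove by induction on $N$ that

$$
P_\omega^\pm\ge0.02\cdot9^{-N}.\tag{7}
$$

Lemmas 3.3 and 3.4 give $0\le G\le0.008$ on $[-0.9,0.9]$. By (5), $G'\ge0.49-2\,\mathbb P(L(X)>0.6)$ almost everywhere on $[0.6,0.9]$. Integration yields $\mathbb P(L(X)>0.6)\ge0.2$. Since $\varphi_\emptyset^+\ge0.1$ on $[0.6,1.1]$, we get (7) for $N=0$ and the plus sign. The minus sign is symmetric.

Let $\omega=k\omega'$ have length $N\ge1$. Fix a sign, and let $t$ and $\lambda$ be the midpoint and the length of $V_\omega^\pm$. By induction, $S$ meets both $V_{\hat\omega}^-$ and $V_{\hat\omega}^+$. Two such points enclose $t$, and their distance lies between $11^{-(N-1)}\ge3h$ and $66\lambda$. Lemma 3.4 gives
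$$
G(t)\le8712\,\rho\lambda^2+7h .
$$
On the other hand, $G\ge0$ and (4) give
$$
-\frac{2G(t)}\lambda\le\frac{G(t-\frac\lambda2)-2G(t)+G(t+\frac\lambda2)}\lambda=\int\varphi_\omega^\pm\,G''\le\frac{\rho\lambda}2+2.1P_\omega^\pm-0.45P_{\omega'}^\pm .
$$
Combining the two estimates with $11^{-N}\le\lambda\le9^{-N}$ and with (7) for $\omega'$, we obtain
$$
2.1\cdot9^NP_\omega^\pm\ge0.081-17425\rho-14\cdot99^Nh\ge0.049 .
$$
This implies (7). □

### 3.3. Proof of Theorem 3.1

Take Example 1 with $r=\min\{m-1,2\}$. Add $m-r-1$ constraints with $s_k=-1$. Add also $n-2$ leaders who do not enter $s$, with costs $\frac12(x^i)^2+y_0+\dots+y_r$.

Every cost is a positive multiple of the square of the leader's own variable plus a globally Lipschitz function. Hence (S1) holds, and (S2) holds for any sufficiently large box. Lemma 2.3 gives a neighborhood $\mathcal U$ satisfying i), and a number $R\ge2$ such that all $1$-equilibria lie in $[-R,R]^n$. We now shrink $\mathcal U$ with $R$ fixed.

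On this cube the added constraints have $y_k=0$ and can be deleted. The cost of an added leader has second derivative at least $\frac12$ in its own variable on every sign region. Across a facet $\{\sigma_k=0\}$, the jump of its gradient is normal to the facet and close to the unperturbed $\nabla s_k$. The jump is thus a positive multiple of $\nabla\sigma_k$, and the kink is convex. So this cost is strongly convex in the leader's own variable on the cube, with modulus $\frac12$.

In an $\varepsilon$-equilibrium, the actions of an added leader therefore differ by at most $4\sqrt\varepsilon$. Fix one action of each added leader. This leaves a two-leader problem which, for small $\mathcal U$, is as in 3.1. The costs are uniformly Lipschitz on the cube, so $(X^1,X^2)$ is a $C\sqrt\varepsilon$-equilibrium of its restriction to $[-R,R]^2$.

By Lemma 3.5, $S$ meets all $V_\omega^\pm$ with word length at most
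$$
N=\frac{\log(1/\varepsilon)}{6\log99}-O(1).
$$
These intervals are disjoint. Hence leader 1 has at least $N$ actions, and at least $2^N$ if $r=2$. Since $99^6<2^{40}$, this proves iii).

An equilibrium is an $\varepsilon$-equilibrium for every $\varepsilon>0$, and its added leaders are pure. Thus $S$ meets every $V_\omega^\pm$. Being closed, it contains $\bigcap_N\bigcup_{|\omega|=N}I_\omega$, which is a Cantor set if $r=2$. This proves ii). □

## 4. TWO LEADERS AND ONE COMPLEMENTARITY CONSTRAINT

The next theorem shows that for two leaders the assumption $m\ge2$ in Theorem 3.1 cannot be dropped. Let $c^i_{x^i}$ denote the part of $c^i$ that multiplies $x^i$.

**Theorem 4.1.** Let $n=2$, $m=1$, and let $l$ be arbitrary. Fix all data except $(c^1_{x^1},c^2_{x^2})\in\mathbb R^{2l}$. For Lebesgue almost all values of this vector, every equilibrium is finite.

If one leader does not enter the constraint, that leader has a strictly convex cost and is pure. The other then has at most two optimal actions, one for each branch of the constraint. So assume that both enter it. An affine change of each leader's variables gives $x^i=(t_i,v_i)\in\mathbb R\times\mathbb R^{l-1}$ and $y=(t_1-t_2)^+$.

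For $\{i,j\}=\{1,2\}$ we can write
$$
f_i(x)=p_i(x)+w_i(x)(t_i-t_j)^+ ,
$$
with $p_i$ quadratic and $w_i$ affine. The vector $c^i_{x^i}$ enters only the linear part of $p_i$. The Hessians $H_i^-$ and $H_i^+$ of the two branches in $x^i$ are positive definite, and they have the same block $H_{i,vv}$. Put $H_i(F)=(1-F)H_i^-+FH_i^+$. The Schur complement $\alpha_i(F)$ of $H_{i,vv}$ in $H_i(F)$ is a polynomial in $F$, positive on $[0,1]$.

Consider an equilibrium. Let $T^i$ be the first coordinate of $X^i$, with distribution function $F_i$ and compact support $S_i$. The function $J_i(t,\cdot)$ is quadratic with Hessian $H_{i,vv}$. Since $\frac d{dt}\mathbb E(t-T^j)^+=F_j(t)$ almost everywhere, its minimizer $v_i(t)$ is Lipschitz and satisfies

$$
v_i'=-H_{i,vv}^{-1}\,H_i(F_j)_{vt}.\tag{8}
$$

Thus $X^i=(T^i,v_i(T^i))$, and every point of $S_i$ minimizes $g_i(t)=J_i(t,v_i(t))$. Almost everywhere,
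$$
g_i'(t)=\mathbb E\bigl[\partial_{t_i}p_i+(\partial_{t_i}w_i)(t-T^j)^++w_i\mathbf 1_{\{T^j<t\}}\bigr],
$$
where the functions are evaluated at $x^i=(t,v_i(t))$ and $x^j=X^j$. Differentiating again and using (8), we obtain

$$
g_i''=\alpha_i(F_j)\,dt+W_i\,dF_j,\qquad W_i(t)=w_i\bigl((t,v_1(t)),(t,v_2(t))\bigr).\tag{9}
$$

The function $W_i$ is Lipschitz. By (9), $g_i$ is strictly convex on every interval whose interior misses $S_j$. Consequently,

$$
\text{strictly between any two points of }S_i\text{ there is a point of }S_j.\tag{10}
$$

**Lemma 4.2.** Either $S_1$ and $S_2$ are finite, or they are the same nondegenerate interval. In the second case $F_1$ and $F_2$ are continuous, and on this interval

$$
W_i<0,\qquad F_j'=-\alpha_i(F_j)/W_i .\tag{11}
$$

*Proof.* Suppose that $S_i$ has a bounded gap $(u_0,u_2)$. By (10), applied to both leaders, $S_j\cap[u_0,u_2]$ is a single interior point $u_1$. If $S_j$ has points to the right of $u_1$, the smallest of them, $u_3$, exceeds $u_2$, and $(u_1,u_3)$ is a gap of $S_j$. Continuing, we obtain an increasing sequence that alternates between the supports and contains all their points in its range.

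Consider three consecutive terms, say with $u_k\in S_j$ and $u_{k\pm1}\in S_i$. The function $g_i$ has equal values and zero derivatives at $u_{k\pm1}$. Computing $g_i(u_k)$ from both sides gives

$$
\alpha_i(F_j(u_k-))\,(u_k-u_{k-1})^2=\alpha_i(F_j(u_k))\,(u_{k+1}-u_k)^2 .\tag{12}
$$

The functions $\log\alpha_i$ are Lipschitz on $[0,1]$, and the masses of all the $u_k$ sum to at most $2$. So the logarithms of the spacings have bounded total variation, and the spacings are bounded away from zero. The sequence therefore ends. By (10), neither support extends beyond its last term. The same argument applies to the left, and both supports are finite.

If there is no gap, both supports are intervals. By (10), they are both singletons or they coincide. In the nondegenerate case $g_i$ is constant on the common interval, so $\alpha_i(F_j)\,dt=-W_i\,dF_j$ in its interior.

Suppose that $W_i(t_*)=0$ at a point of the closed interval. Integrating over an open subinterval of length $d$ with endpoint $t_*$ shows that its $F_j$-mass stays bounded below as $d\to0$, because $|W_i|\le Cd$ on it. This is impossible, as these subintervals decrease to the empty set. Hence $W_i<0$ throughout. An atom of $T^j$ would now give $g_i$ a concave kink at a minimizer. So $F_j$ is continuous, and (11) follows. □

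*Proof of Theorem 4.1.* Equations (8) and (11) form a system of ordinary differential equations for $(F_1,F_2,v_1,v_2)$. It is smooth on the open set where $w_i<0$ and $\alpha_i>0$, and it does not involve $(c^1_{x^1},c^2_{x^2})$. Start it with $F_1=F_2=0$ from
$$
\zeta=(t_0,v_1(t_0),v_2(t_0))\in\mathbb R^{2l-1}.
$$
Let $\Omega$ be the set of $\zeta$ for which $F_1$ reaches $1$. Since $F_1'>0$, the set $\Omega$ is open and the hitting time $\bar t(\zeta)$ is smooth. So are the functions
$$
M^i(\zeta)=\int_{t_0}^{\bar t(\zeta)}(t,v_i(t))\,F_i'(t)\,dt .
$$

By Lemma 4.2, an equilibrium that is not finite arises from some $\zeta\in\Omega$, with $t_0=\min S_i$ and $\mathbb EX^i=M^i(\zeta)$. As $F_j(t_0)=0$, the term of $J_i$ containing $(t_i-T^j)^+$ has zero gradient at $(t_0,v_i(t_0))$. Optimality of this action gives
$$
\nabla_{x^i}p_i=0\quad\text{at }x^i=(t_0,v_i(t_0)),\ x^j=M^j(\zeta),\qquad i=1,2 .
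$$
These equations express $(c^1_{x^1},c^2_{x^2})$ as a smooth function of $\zeta$. A smooth image of an open subset of $\mathbb R^{2l-1}$ is a null set in $\mathbb R^{2l}$. □

## 5. A ONE-PARAMETRIC PROBLEM

For $\kappa_1,\kappa_2>0$, let $\Gamma(\kappa_1,\kappa_2)$ be the problem with the single constraint given by $s=x-z$ and the costs
$$
f_1=\tfrac12x^2-\kappa_1(x-z)^+,\qquad f_2=\tfrac12z^2-\kappa_2(z-x)^+ .
$$
We write $\gamma_i=\min J_i$.

**Lemma 5.1.** The equilibria of $\Gamma(\kappa_1,\kappa_2)$ are the following.

- i) If $\kappa_1=\kappa_2$, there is the *uniform* equilibrium, with $X$ and $Z$ uniform on $[0,\kappa_1]$. Here $\gamma_1=\gamma_2=0$.
- ii) In a *lattice* equilibrium of order $j\ge1$, the actions are $0,d,\dots,jd$ and belong alternately to the two leaders. Prescribe $j$ and the owner of $0$. Let $\kappa$ be the coefficient of the owner of $jd$, and $\kappa'$ that of the other leader. Such an equilibrium exists if and only if
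$$
\frac{j-1}j<\frac{\kappa'}\kappa\le\frac{j+1}j .\tag{13}
$$
It is then unique, and $d=\kappa/j$. The owner of $0$ has $\gamma_i=0$, and the other leader has $\gamma_i=-d^2/2$.

*Proof.* An atom of one leader gives the other's cost a concave kink, so it is never optimal for the other. Hence $\mathbb P(X=Z)=0$, and the actions satisfy

$$
x=\kappa_1\mathbb P(Z<x),\qquad z=\kappa_2\mathbb P(X<z).\tag{14}
$$

In particular, the smallest action is $0$. In the second case of Lemma 4.2, the two laws have densities $1/\kappa_2$ and $1/\kappa_1$ on the same interval. This gives i), which is plainly an equilibrium.

In the finite case the actions alternate by (10), and they are equally spaced by (12). Equation (14) at $jd$ gives $d=\kappa/j$. Together, the equations (14) assign positive masses to all points except $jd$, and they leave the mass $1-(j-1)d/\kappa'$ for that point. Its positivity is the first inequality in (13).

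For these laws, each $J_i$ is a minimum of parabolas of curvature $1$, one for each interval cut out by the rival's actions. The leader's own actions are vertices of equal height. Only two other parabolas occur.

- The leader who does not own $0$ has the parabola $t^2/2$. It crosses its neighbor at $0$, and that neighbor has minimum $-d^2/2$. It offers no improvement.
- The leader who does not own $jd$ has a parabola with vertex $\kappa'$. It crosses its neighbor, whose vertex is $(j-1)d$, at $jd$. It offers no improvement exactly when $|\kappa'-jd|\le d$.

This gives (13) and the values of $\gamma_i$. □

**Example 2.** Consider $\Gamma(1-t,1+t)$ for $-1<t<1$. As in the homotopies of [4, 12], only the linear terms of the objectives depend on $t$. By (13), the lattice equilibrium of order $j$ in which leader 1 owns $jd$ exists for
$$
-\frac1{2j-1}<t\le\frac1{2j+1}.
$$
If leader 2 owns $jd$, the interval is reflected. At the closed end, the path continues with order $j+1$ in the opposite direction, the new action entering with mass zero. So each choice of the owner of $0$ gives a path with turning points at $|t|=\frac13,\frac15,\frac17,\dots$. By (14), both paths converge to the uniform equilibrium at $t=0$, which neither reaches in finitely many pieces.

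The uniform equilibrium can be singled out by one equation. By (14), $\mathbb EX^2=\kappa_1\mathbb E[X\mathbf 1_{X>Z}]$, and similarly for $Z$. Hence

$$
\frac{2\gamma_1}{\kappa_1}=\mathbb E[(2Z-X)\mathbf 1_{X>Z}],\qquad
\frac{2\gamma_2}{\kappa_2}=\mathbb E[(2X-Z)(1-\mathbf 1_{X>Z})].\tag{15}
$$

By Lemma 5.1, the difference

$$
\Delta=\frac{2\gamma_1}{\kappa_1}-\frac{2\gamma_2}{\kappa_2}=\mathbb E\bigl[(X+Z)\mathbf 1_{X>Z}+Z-2X\bigr]\tag{16}
$$

vanishes at the uniform equilibrium and at no other. We now let two further leaders choose the homotopy parameter.

**Theorem 5.2.** Let four leaders choose $x,z,u,v\in\mathbb R$, with the single constraint $y=s^+$, $s=x-z+u-v$, and the costs
$$
\begin{aligned}
f_1&=\tfrac12x^2-(1-v)y, & f_3&=\tfrac12(u-v)^2+(x+z)y+u(z-2x),\\
f_2&=\tfrac12z^2-(1+v)(y-s),\qquad & f_4&=\tfrac12(v-u)^2 .
\end{aligned}
$$
Choose admissible data by Lemma 2.2. Then the following assertions hold.

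- i) There is exactly one equilibrium. In it, $u=v=0$, and $X$ and $Z$ are uniform on $[0,1]$.
- ii) For every $N$ there is a neighborhood of these data in which equilibria exist and each has more than $N$ actions of leader 1.

*Proof.* Leader 4 is pure, with $v=\mathbb EU$. Put $\kappa_1=1-v$ and $\kappa_2=1+v$. We first show that whenever leaders 1, 2 and 3 respond optimally at a fixed $v$,

$$
\kappa_1\le0<\kappa_2\ \Rightarrow\ \mathbb EU<v,\qquad
\kappa_2\le0<\kappa_1\ \Rightarrow\ \mathbb EU>v .\tag{17}
$$

The slopes of the kink terms show that $X$ lies between $0$ and $\kappa_1$, and that $Z$ lies between $0$ and $\kappa_2$. In the first case of (17), therefore, $X\le0\le Z$. The slope in $u$ of $(X+Z)y+u(Z-2X)$ is $Z-2X$ or $2Z-X$, and both are at least $Z-X$. So $U-v\le-\mathbb E(Z-X)\le0$. If $\mathbb EU\ge v$, then $X=Z=0$ and $U=v$. But $z=0$ does not minimize $\frac12z^2-\kappa_2z^+$. The second case is symmetric.

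At an equilibrium, (17) gives $|v|<1$. Then $X+Z\ge0$, so $J_3$ is strictly convex and $U=v$. Thus $(X,Z)$ is an equilibrium of $\Gamma(1-v,1+v)$, and $0=J_3'(v)=\Delta$. By (16), it is the uniform equilibrium, and $v=0$. Conversely, this profile is an equilibrium, because $J_3$ is convex with $J_3'(0)=\Delta=0$. This proves i).

For ii) we check the assumptions of Lemma 2.3. The homogeneous problem has the same form with $\kappa_1=-v$ and $\kappa_2=v$. The proof of (17) applies to it and forces $v=0$, and then $X=Z=U=0$. So (S1) holds.

For (S2), take $K=[-4,4]^2\times[-30,30]\times[-2,2]$. Against a profile in $K$, the unrestricted best responses of the first three leaders satisfy $|x|,|z|\le3$ and $|u|\le22$. So (17) applies to every restricted equilibrium. There $v$ is the projection of $\mathbb EU$ onto $[-2,2]$, and (17) forces $|v|<1$. Hence (S2) holds.

Finally, a weak limit of laws supported on at most $N$ points is supported on at most $N$ points. Assertion ii) now follows from i) and Lemma 2.3. □

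Every leader enters $s$ with a nonzero coefficient, so this problem satisfies the constraint qualification EPEC-LICQ of [4] at all feasible points.

## 6. UNDECIDABILITY

The problem $\Gamma(1,1)$ has lattice equilibria of every order, so one complementarity constraint can store an arbitrary integer. We combine this with a theorem of Sun [14]: no algorithm decides whether a given polynomial with integer coefficients in $11$ unknowns has a zero in $\mathbb Z^{11}$.

**Theorem 6.1.** No algorithm decides whether a problem (1) with rational admissible data, $l=1$, $m=11$, $B=I$ and arbitrary $n$ has a finite equilibrium. This remains true for inputs that are guaranteed to have an equilibrium.

*Proof.* Let $p$ be an integer polynomial in $11$ unknowns.

*Step 1: measuring probabilities.* For $k=1,\dots,11$, introduce leaders $x_k,z_k,b_k$ and a finite set $\mathcal V_k$ of further leaders, called sensors. All sensors are ordered in one list. Put
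$$
s_k=x_k-z_k+b_k-\sum_{v\in\mathcal V_k}v .
$$
The costs of $x_k$, $z_k$, $b_k$ and $v\in\mathcal V_k$ are, respectively,
$$
\tfrac12x_k^2-y_k,\qquad \tfrac12z_k^2-(y_k-s_k),\qquad \tfrac12\Bigl(b_k-\sum_{v\in\mathcal V_k}v\Bigr)^2,\qquad \tfrac12v^2+w_vy_k .
$$
Here the weight $w_v$ is $1$, $x_k$, $z_k$ or the variable of an earlier sensor.

At any equilibrium, $X_k,Z_k\in[0,1]$. A sensor with a nonnegative weight has a strictly convex cost whose second term is nonincreasing, so it is pure and nonnegative. By induction, this holds for all sensors. Then $b_k$ is pure and cancels their sum, and $s_k=X_k-Z_k$. Thus $(X_k,Z_k)$ is an equilibrium of $\Gamma(1,1)$. As $\mathbb P(X_k=Z_k)=0$, optimality of $v\in\mathcal V_k$ is equivalent to

$$
v=\mathbb E[w_v\mathbf 1_{X_k>Z_k}].\tag{18}
$$

Conversely, any eleven equilibria of $\Gamma(1,1)$ extend to an equilibrium by (18).

Put $\pi_k=\mathbb P(X_k>Z_k)$. By (18), a chain of sensors computes any prescribed nonconstant monomial in $\pi_1,\dots,\pi_{11}$. Sensors with weights $x_k$ and $z_k$ make the quantities (15) affine functions of the leaders' means.

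*Step 2: imposing equations.* Let $g$ be an affine function of the variables introduced so far. Add two leaders $\xi,\xi'$ with costs $\frac12(\xi-\xi'-g)^2$ and $\frac12(\xi'-\xi)^2$. They are pure and affect nobody else. Both respond optimally if and only if $\xi=\xi'$ and $\mathbb Eg=0$.

In this way we impose on each of the eleven pairs the equations

$$
\gamma_1=0,\qquad\gamma_2=\mathbb EX_k-\tfrac12 .\tag{19}
$$

Since $J_1(0)=0$ and $J_2(1)=\mathbb EX_k-\frac12$, they say that $0$ is optimal for $x_k$ and $1$ is optimal for $z_k$. The uniform equilibrium satisfies them, with $\pi_k=\frac12$. A lattice equilibrium satisfies them exactly when $x_k$ owns $0$ and the order $j_k$ is odd. By (14) we have $\mathbb EX_k=\pi_k$, and Lemma 5.1 gives $\gamma_2=-1/(2j_k^2)$. So in this case

$$
1-2\pi_k=j_k^{-2}.\tag{20}
$$

*Step 3: the Diophantine equation.* The product
$$
\prod_{\eta\in\{\pm1\}^{11}}p\Bigl(\frac{\eta_1j_1-1}2,\dots,\frac{\eta_{11}j_{11}-1}2\Bigr)
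$$
is even in each $j_k$, so it equals $P(j_1^2,\dots,j_{11}^2)$ for a rational polynomial $P$. It vanishes for some positive odd $j_1,\dots,j_{11}$ if and only if $p$ has an integer zero. Choose an integer $e>\deg P$ and put
$$
H(\pi)=\prod_{k=1}^{11}(1-2\pi_k)^e\cdot P\Bigl(\frac1{1-2\pi_1},\dots,\frac1{1-2\pi_{11}}\Bigr).
$$
This is a rational polynomial in $\pi$, and it vanishes at $(\frac12,\dots,\frac12)$. Impose $H(\pi)=0$ by Steps 1 and 2. Lemma 2.2 converts the resulting problem effectively into rational admissible data.

This problem always has an equilibrium, namely one in which all eleven pairs are uniform. By (20), it has a finite equilibrium if and only if $p$ has an integer zero. □

We close with three remarks.

For fixed $N$, the existence of an equilibrium with at most $N$ actions per leader is a first-order statement over the reals, hence decidable [15]. By Theorem 6.1, the size of a smallest finite equilibrium, when there is one, has no computable bound in terms of the data.

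Methods such as the double oracle algorithm [1] solve a finite subgame exactly and stop when no deviation gains more than $\varepsilon$. Their output is an $\varepsilon$-equilibrium in the sense of Definition 2.1. Theorem 3.1 iii) therefore bounds its size from below, without any complexity-theoretic assumption.

Our results concern global optimality and do not restrict the computation of stationary points. They also leave one generic case open. For $m=1$ and $n\ge3$, we do not know whether all equilibria can have infinite support throughout an open set of data on which equilibria exist. Theorem 5.2 does not decide this, because its neighborhood depends on $N$.
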